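\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\sta}{\mathrm{st}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Safe Horizons of Perturbed Bilinear Systems and the Failure of Effective Converse Barrier Theorems for Compact Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an open and bounded safe set, finite-time safety of a perturbed system is known to be equivalent to the existence of a barrier certificate. In this paper, we show that for compact safe sets there is no such theorem for any class of certificates that an algorithm can check. We consider bilinear systems with rational matrices, one bounded scalar disturbance, and the closed unit cube as the safe set. The main result characterizes their safe horizon, that is, the longest time up to $1$ for which safety holds. Along rational affine families of initial states, the safe horizons are exactly the quasi-concave upper semicomputable functions with values in $[0,1]$. Along quadratic families, they are exactly the upper semicomputable ones. Consequently, for one fixed system of large dimension, safety over a given horizon is $\Pi_1$-complete and safety over some positive horizon is $\Sigma_2$-complete. Moreover, some of its safe initial states have no polynomial, analytic or other o-minimal barrier certificate over any positive horizon. The safe instances involved have zero safety margin.
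\end{abstract}

\end{frontmatter}

\section{Introduction}
Many safety requirements allow a system to touch the limit of its operating region. A tank may be empty, a concentration may vanish, and a mechanism may rest against its stop. The safe set is then closed, and one has to prove that no disturbance pushes the state across its boundary. Barrier certificates \cite{PJ} are a standard tool for such proofs. They replace a statement about all disturbance signals by inequalities for one function, which a computer can check.

Converse theorems ask whether every safe system has such a proof. Over a finite horizon, Li, Wu, Wu, Wang and Xue \cite{Li} answered this question for a compact initial set and an open, bounded safe set: safety is equivalent to the existence of a continuously differentiable, time-dependent barrier certificate. The certificate they construct satisfies strict inequalities on compact sets, so it can be replaced by a polynomial. For rational polynomial data, a search through increasing degrees therefore verifies every safe instance. They also state that the safe set cannot be taken compact, because their proof then loses its safety margin. They give no counterexample, however. It remained possible that another argument, higher-order Lie derivatives, or a richer class of functions would restore completeness, at least over short horizons.

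In this paper, we rule out these possibilities for all algorithmically checkable certificates and for all o-minimal ones. It suffices to consider $\dot{\bm x}=(A+dB)\bm x$ with rational matrices, a scalar disturbance $|d|\le1$, and the safe set $[-1,1]^n$. Our main contribution is an exact description of how the safe horizon of such systems can depend on the initial state (Theorem \ref{main}). Along a rational affine family of initial states, it has two elementary properties: it is quasi-concave, and simulation approximates it from above. We prove that it has no others when $n$ is allowed to be large. It follows that every sound and checkable class of certificates misses some safe instance, and that safety over \emph{some} positive horizon is strictly harder to decide than the halting problem (Theorem \ref{effective}). We also obtain safe instances without polynomial, analytic or standard neural barrier certificates (Theorem \ref{tame}).

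The proof has three steps. We first build a polynomial system in which the disturbance can carry out any terminating run of a given machine in arbitrarily short time. The machine prints constraints on the initial state and the time. Next, we prove that a disturbance which falsifies the computation always incurs a penalty at least as large as its gain. Finally, we lift the polynomial system exactly to a bilinear one.

\subsection{Related Work}
Converse theorems over an infinite horizon were proved under various structural or robustness assumptions in \cite{PR,WS,Rat,Liu}. Maghenem and Sanfelice \cite{MS} characterize safety without a margin by nonsmooth time-varying barrier functions built from reachable sets. Our results are consistent with theirs: such functions exist, but in general they cannot be replaced by checkable or o-minimal ones. Xue \cite{Xue} recently obtained a complete sum-of-squares hierarchy for finite-horizon safety of uniformly elliptic diffusions, under a strict margin.

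For polynomial differential equations without disturbances, Platzer and Qian \cite{PQ} give a complete axiomatization of bounded-time safety from compact initial sets in bounded open safe sets. They identify compact safe sets as a natural and difficult next case. Also without disturbances, finitely many Lie derivatives decide whether a solution stays in a semialgebraic set for some positive time \cite{LZZ}. We show that one scalar disturbance excludes both a complete axiomatization for compact safe sets and any such local test.

Undecidability is known for problems with unbounded time, including reachability for polynomial equations \cite{GCB}, membership in matrix-exponential semigroups \cite{OPSW}, and stability of switched linear systems \cite{Stab}. It is known over bounded time for hybrid systems, where steps of shrinking duration simulate a machine \cite{AM,Bri}. Reachable sets of analytic control systems can also fail to be subanalytic \cite{LS}. In a hybrid system, guards force the simulation to be exact. Our systems have no guards, and the unsafe set is open, so every approximate simulation matters. Controlling all of them with zero margin is the main difficulty (Lemmas \ref{conserve} and \ref{penalty}). We know of no earlier characterization of safe horizons.

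Several ingredients are borrowed. Shrinking steps come from \cite{AM,Bri}, and registers that are updated in turn from Branicky \cite{Bra}. That running a deterministic machine in both directions preserves its outcome is familiar from symmetric computation \cite{LP}. Lemma \ref{mux} uses the differential polynomials in Duffin's version \cite{Duf} of Rubel's universal equation \cite{Rub}. The final lifting is a finite Carleman linearization, as in \cite{Kre}.

\section{Preliminaries}
This section introduces the systems, their safe horizons, and the certificates under study. Vectors are written in boldface, $|\cdot|$ is the maximum norm, and $|\cdot|_1$, $|\cdot|_2$ are the $\ell^1$ and Euclidean norms. Distances refer to $|\cdot|$, and $\mathbb N=\{1,2,\dots\}$. A \emph{box} is a product of open intervals with rational endpoints. We write $\Sigma_1$ for the recursively enumerable (r.e.) sets, $\Pi_1$ for their complements, and $\Sigma_2$ for projections of $\Pi_1$ sets. Non-halting of a Turing machine is $\Pi_1$-complete, and finiteness of an r.e.\ set is $\Sigma_2$-complete \cite{Soa}.

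We study the following special case of the dynamics in \cite{Li}:
\begin{equation}\label{sys}
\dot{\bm x}=(A+d(t)B)\bm x,\qquad \bm x(0)=\bm x_0\in\mathbb R^n.
\end{equation}
Its solution is denoted by $\bm\phi^d_{\bm x_0}$.

\begin{assumption}\label{ass}
The matrices $A,B$ are rational, the disturbance $d$ is measurable with values in $[-1,1]$, and the safe set is $\mathcal S=[-1,1]^n$.
\end{assumption}

\begin{definition}[Safe Horizon]
A state $\bm x_0\in\mathcal S$ is safe over $[0,T]$ if $\bm\phi^d_{\bm x_0}(t)\in\mathcal S$ for all disturbances $d$ and all $t\in[0,T]$. Its safe horizon $T^*(\bm x_0)$ is the largest $T\in[0,1]$ with this property.
\end{definition}

The largest value exists because $\mathcal S$ is closed. Since barrier conditions come in many forms, we work with the set that they produce.

\begin{definition}[Inductive Invariants]
An inductive invariant for $\bm x_0$ over $[0,T]$ is a set $\mathcal I\subseteq\mathcal S\times[0,T]$ containing $(\bm x_0,0)$ such that
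\[
(\bm x,t)\in\mathcal I\ \Longrightarrow\ (\bm\phi^d_{\bm x}(s),t+s)\in\mathcal I
\quad\text{for all } d \text{ and all } s\in[0,T-t].
\]
It is \emph{tame} if its preimage under every semialgebraic curve is a finite union of points and intervals.
\end{definition}

For instance, suppose that $v$ is continuously differentiable, $v(\bm x_0,0)\le0$, $v>0$ for $\bm x\notin\mathcal S$, and $\partial_tv+\partial_{\bm x}v\,(A+dB)\bm x\le\lambda v$ for a constant $\lambda$ and all $\bm x,t,d$. Then $\{v\le0\}$ is an inductive invariant.

Every set definable in an o-minimal expansion of the real field is tame. By the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ \cite{DM}, this covers sublevel sets of polynomials, of functions analytic near $\mathcal S\times[0,T]$, and of finite neural networks with ReLU, sigmoid, $\tanh$ or softplus activations. It also covers finite Boolean combinations of these sets.

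\begin{definition}[Effective Certificates]
An effective class of certificates for \eqref{sys} is an algorithm that receives a rational $\bm x_0\in\mathcal S$ and a finite string, and may accept the string as a certificate for $\bm x_0$. The class is \emph{sound} if acceptance implies $T^*(\bm x_0)>0$.
\end{definition}

This notion of soundness is deliberately weak, as a certificate need only guarantee some positive horizon. Formal proofs are covered. So are polynomial barrier certificates with arbitrary real coefficients: the string gives the degree, and Tarski's decision procedure \cite{BCR} checks existence.

\begin{definition}[Upper Semicomputable Functions]\label{usc}
A function $\tau\colon[0,1]^k\to[0,1]$ is upper semicomputable if an algorithm lists pairs $(U_i,s_i)$, each consisting of a box and a rational number in $[0,1]$, such that
\[
\tau(\bm\theta)=\inf\big(\{1\}\cup\{s_i\mid\bm\theta\in U_i\}\big).
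\]
It is quasi-concave if all sets $\{\tau\ge t\}$ are convex.
\end{definition}

A \emph{family of initial states} is a polynomial map $\bm x_0\colon[0,1]^k\to\mathcal S$ with rational coefficients.

\begin{proposition}\label{nec}
Under Assumption \ref{ass}, the function $\bm\theta\mapsto T^*(\bm x_0(\bm\theta))$ is upper semicomputable for every family of initial states, uniformly in the data. If the family is affine, this function is also quasi-concave.
\end{proposition}

The proof is in Appendix A. We now turn to the converse.

\section{Safe Horizons and Converse Theorems for Compact Safe Sets}
In this section, we construct a system with a prescribed safe horizon and derive the consequences for barrier certificates. The construction starts from a total computable function $\bm F\colon\mathbb N\to\mathbb Z^m$, which will be chosen in Lemma \ref{separate}.

We compute $\bm F$ by a counter machine with finitely many states $0,1,2,\dots$ and integer counters $c_1,\dots,c_\nu$. State $0$ is halting. Every other state tests one counter $c_l$ and has two branches, with guards $c_l=0$ and $c_l\ge1$. Each branch adds a fixed integer vector to the counters and specifies the next state. The last $m$ counters form the \emph{output}. They are never tested, and $\nu\ge m+2$. Counter machines compute all computable functions \cite{Min}. We can therefore fix a machine that, started in state $1$ with counters $(i,0,\dots,0)$, halts with output $\bm F(i)$ for every $i\in\mathbb N$.

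A \emph{configuration} is a real vector $\bm\xi=(j,q,c_1,\dots,c_\nu)$. Here $q$ is the state, and the \emph{index} $j$ increases by one at each step without influencing the run. Each branch thus has an integer increment $\bm b$ with first entry $1$. We write $\bm\xi\to\bm\xi+\bm b$ if $q$ is the source state of that branch and its guard holds. Every configuration has at most one successor. Put
\[
\bm\iota(j)=(j,1,j,0,\dots,0).
\]

Let $\mu=3(\nu+5)$, $\kappa=18\mu-13$ and $K=2\kappa+1$. A \emph{register} is a vector
\[
\bm p=(r,\bm\pi,s_1,s_2)\in\mathbb R^{\nu+5},\qquad
\bm\pi=(\pi_\ind,\pi_\sta,\pi_1,\dots,\pi_\nu).
\]
The last $m$ entries of $\bm\pi$ are denoted by $\bm\pi_\out$. We say that $\bm p$ \emph{codes} $\bm\xi$ if
\[
j\ge1,\qquad r=j^{-K},\qquad \bm\pi=r\bm\xi.
\]
The entries $s_1,s_2$ serve as witnesses for inequalities.

For two registers $\bm p,\bm p'$, the \emph{loading equations} are
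\begin{equation}\label{load}
\begin{gathered}
r=0,\qquad (\pi'_\ind)^K=(r')^{K-1},\qquad r'\pi'_\ind=(s_2')^2,\\
\bm\pi'=(\pi'_\ind,r',\pi'_\ind,0,\dots,0).
\end{gathered}
\end{equation}
For a branch with source state $q$, tested counter $c_l$ and increment $\bm b$, the \emph{step equations} are
\begin{equation}\label{step}
\begin{gathered}
r'(\pi_\ind+r)^K=r^K,\qquad r(\pi'_\ind-r')^K=(r')^K,\\
r'\pi'_\ind=(s_2')^2,\qquad r\bm\pi'=r'(\bm\pi+r\bm b),\qquad \pi_\sta=qr,
\end{gathered}
\end{equation}
together with $\pi_l=0$ if the guard is $c_l=0$, or $r\pi_l=r^2+(s_1')^2$ if the guard is $c_l\ge1$.

For each of these finitely many systems of equations, take the sum of the squared residuals. Let $R(\bm p,\bm p')$ be the product of these sums. It is a nonnegative polynomial with integer coefficients, and $R(\bm0,\bm0)=0$. Set
\[
\mathcal P=[-1,1]^{\nu+5},\qquad \mathcal Z=\{(\bm p,\bm p')\in\mathcal P^2\mid R(\bm p,\bm p')=0\}.
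\]

\begin{lemma}\label{types}
Every $(\bm p,\bm p')\in\mathcal Z$ is of one of the following types:
\begin{enumerate}
\item[(i)] $r=r'=0$;
\item[(ii)] $r=0$, and $\bm p'$ codes $\bm\iota(j)$ for some real $j\ge1$;
\item[(iii)] $\bm p$ and $\bm p'$ code configurations with $\bm\xi\to\bm\xi'$.
\end{enumerate}
If $(\bm p_1,\bm p_2)$, $(\bm p_2,\bm p_3)$ and $(\bm p_3,\bm p_1)$ all lie in $\mathcal Z$, then $r_1=r_2=r_3=0$.
\end{lemma}
\begin{proof}
If \eqref{load} holds and $r'\ne0$, then $\bm\pi'/r'=\bm\iota(j)$ with $r'j^K=1$ and $j\ge0$. Since $|r'|\le1$, we get $j\ge1$.

If the step equations hold, the first two show that $r=0$ exactly when $r'=0$. If both are nonzero, put $\bm\xi=\bm\pi/r$ and $\bm\xi'=\bm\pi'/r'$. Then $\bm\xi\to\bm\xi'$, $rj^K=r'(j')^K=1$ and $j'\ge0$. From $|r'|\le1$ we get $j'\ge1$, so $j\ge0$. From $|r|\le1$ we then get $j\ge1$.

In all three types, $r'=0$ implies $r=0$. Hence either all $r_i$ in a cycle vanish or none does. In the latter case the index would increase by $3$ around the cycle, which is impossible.
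\end{proof}

We will use three registers, which have $\mu$ coordinates in total. The next lemma lets one scalar disturbance move these coordinates separately. Its proof is in Appendix A.

\begin{lemma}\label{mux}
Consider the chain $\dot y_0=y_1$, $\dot y_1=y_2$, $\dot y_2=y_3$, $\dot y_3=d$. There are polynomials $Q_1,\dots,Q_\mu\in\mathbb Q[\bm y]$, vanishing at $\bm0$ and bounded in modulus by $1$ on $[-1,1]^4$, with the following property. For every $i$, every $\alpha\in\mathbb R$ and every $\varepsilon\in(0,1]$, some disturbance $|d|\le\varepsilon$ of duration at most $C_\varepsilon|\alpha|^{1/\kappa}$ steers $\bm y$ from $\bm0$ to $\bm0$ with
\[
\int Q_i(\bm y)\,dt=\alpha,\qquad Q_l(\bm y)\equiv0\quad(l\ne i).
\]
The constant $C_\varepsilon$ depends only on $\mu$ and $\varepsilon$.
\end{lemma}

Group these polynomials into three blocks $\bm Q_1,\bm Q_2,\bm Q_3$ of length $\nu+5$. The auxiliary system has state $\bm w=(t,\bm y,\bm p_1,\bm p_2,\bm p_3,z)$ and dynamics
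\begin{equation}\label{aux}
\begin{cases}
\dot t=1,\qquad \dot{\bm y}=(y_1,y_2,y_3,d),\\
\dot{\bm p}_i=\bm Q_i(\bm y),\qquad i=1,2,3,\\
\dot z=\sum_{i=1}^3R(\bm p_{i+1},\bm p_{i+2})\,|\bm Q_i(\bm y)|_2^2,
\end{cases}
\end{equation}
where register subscripts are read modulo $3$. Thus a register moves without increasing the penalty $z$ whenever the other two are correctly related. Define the \emph{defect}
\[
\Delta(\bm w)=z+R(\bm p_1,\bm p_2)+\pi_{2,\sta}^2 .
\]
Along every solution from the origin, for $0\le t\le1$, we have $|\bm y|\le1$, $|\dot{\bm p}_i|\le1$ and $\bm p_i\in\mathcal P$. Moreover, $z$ is nonnegative and uniformly bounded.

Fix $\Gamma\ge2$ bounding all increments $|\bm b|$. An integer configuration is \emph{regular} if $j\ge1$ and $|\bm\xi|\le\Gamma j$. Steps preserve regularity. When a configuration $\bm\xi'$ is written into a register, we use the \emph{standard witnesses}. These are $s_2'=r'\sqrt{j'}$, together with $s_1'=j^{-K}\sqrt{c_l-1}$ if $\bm\xi'$ was obtained from $\bm\xi$ through a guard $c_l\ge1$, and $s_1'=0$ otherwise. With this choice, the loading or step equations hold.

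\begin{lemma}\label{simulate}
Let $\bm\xi^0\to\dots\to\bm\xi^N$ with $N\ge1$, where $\bm\xi^0$ is regular and has index $j$. Let $i\in\{1,2,3\}$ and $\varepsilon\in(0,1]$. Suppose that $\bm y=\bm0$, $z=0$, and either
\begin{enumerate}
\item[(a)] all registers vanish and $\bm\xi^0=\bm\iota(j)$, or
\item[(b)] $\bm p_i$ codes $\bm\xi^0$, $R(\bm p_{i-1},\bm p_i)=0$, and all registers have norm at most $2^K\Gamma j^{1-K}$.
\end{enumerate}
Then some disturbance $|d|\le\varepsilon$ of duration at most $C'_\varepsilon/j$ leads to a state where $\bm p_{i+N-1}$ and $\bm p_{i+N}$ code $\bm\xi^{N-1}$ and $\bm\xi^N$, and
\[
R(\bm p_{i+N-1},\bm p_{i+N})=0,\qquad \bm p_{i+N+1}=\bm0,\qquad \bm y=\bm0,\qquad z=0.
\]
All codes written have standard witnesses, and $C'_\varepsilon$ depends only on the machine and $\varepsilon$.
\end{lemma}
\begin{proof}
In case (a), first write $\bm\xi^0$ into $\bm p_i$. In both cases, write $\bm\xi^l$ into $\bm p_{i+l}$ for $l=1,\dots,N$, and finally reset $\bm p_{i+N+1}$ to zero. Each operation is performed coordinate by coordinate using Lemma \ref{mux}. During it, $R$ vanishes on the two stationary registers, taken in cyclic order, so $\dot z=0$.

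The code written for $\bm\xi^l$ has norm at most $2^K\Gamma(j+l)^{1-K}$. The content it replaces is either an initial content or the code of $\bm\xi^{l-3}$. Each displacement in operation $l$ is therefore $O((j+l)^{-2\kappa})$, and the operation takes time $O((j+l)^{-2})$. The same holds for the final reset. Summing over $l\ge0$ gives the bound.
\end{proof}

After these operations, $d=0$ keeps everything except the clock at rest.

We next consider arbitrary disturbances. We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_2|^\ell\le C|f_1|$ for some $\ell\in\mathbb N$ and $C>0$. On $\mathcal P^3$, define
\[
\rho_i=\dist\big((\bm p_{i+1},\bm p_{i+2}),\mathcal Z\big),\quad
\sigma=\rho_1+\rho_2+\rho_3,\quad
e=\dist\big((\bm p_1,\bm p_2),\mathcal Z_0\big),
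\]
where $\mathcal Z_0=\{(\bm p,\bm p')\in\mathcal Z\mid\pi'_\sta=0\}$. By that inequality and Lemma \ref{types}, there is an even $\ell\ge2$ such that, for $i=1,2,3$,
\begin{equation}\label{loj}
\begin{gathered}
\rho_i^\ell\le CR(\bm p_{i+1},\bm p_{i+2}),\qquad |r_i|^\ell\le C\sigma,\\
e^\ell\le C\big(R(\bm p_1,\bm p_2)+\pi_{2,\sta}^2\big).
\end{gathered}
\end{equation}
From here on, $C$ denotes positive constants that depend only on the machine.

The following lemma shows that a quantity preserved by correct steps is almost preserved by every trajectory with a small defect.

\begin{lemma}\label{conserve}
Let $\delta\in(0,1]$, and let $\Psi\colon\mathcal P\to[0,1]$ be $\Lambda$-Lipschitz. Suppose that $\Psi=0$ where $|r|\le\delta$, and that $\Psi(\bm p)=\Psi(\bm p')$ on $\mathcal Z$. Then every solution of \eqref{aux} from the origin satisfies
\[
\Psi(\bm p_2(t))\le C\Lambda\delta^{-\ell}\Delta(\bm w(t))^{1/\ell},\qquad 0\le t\le1 .
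\]
\end{lemma}
\begin{proof}
Write $\Psi_i=\Psi(\bm p_i)$. We average these values, giving little weight to a register that is cheap to move:
\[
W=\frac{\rho_1\Psi_1+\rho_2\Psi_2+\rho_3\Psi_3}{\sigma},
\]
with $W=0$ when $\sigma=0$. The function $W$ vanishes where $\max_i|r_i|\le\delta$, and by \eqref{loj} this is a neighborhood of $\{\sigma=0\}$. Hence $W$ is Lipschitz on $\mathcal P^3$.

Comparison with a nearest point of $\mathcal Z$ gives $|\Psi_{i+1}-\Psi_{i+2}|\le2\Lambda\rho_i$. Therefore
\[
\sigma|\Psi_i-W|\le\rho_{i+1}|\Psi_i-\Psi_{i+1}|+\rho_{i+2}|\Psi_i-\Psi_{i+2}|\le4\Lambda\rho_{i+1}\rho_{i+2},
\]
and so
\begin{equation}\label{avg}
|\Psi_i-W|\le4\Lambda\min\{\rho_{i+1},\rho_{i+2}\}.
\end{equation}
This also holds when $\sigma=0$, as both sides then vanish.

Along a solution, almost everywhere,
\[
\sigma\dot W=\sum_i\rho_i\dot\Psi_i+\sum_i\dot\rho_i(\Psi_i-W).
\]
Here $|\dot\Psi_i|\le\Lambda|\dot{\bm p}_i|$ and $|\dot\rho_i|\le|\dot{\bm p}_{i+1}|+|\dot{\bm p}_{i+2}|$. With \eqref{avg}, this gives
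\[
\sigma|\dot W|\le9\Lambda\sum_i\rho_i|\dot{\bm p}_i|.
\]
Where $\max_i|r_i|<\delta$ we have $\dot W=0$, and elsewhere $\sigma\ge\delta^\ell/C$. Since $|\dot{\bm p}_i|\le1$ and $\ell\ge2$, the first inequality in \eqref{loj} gives $(\rho_i|\dot{\bm p}_i|)^\ell\le C\dot z$. As $W=0$ initially, H\"older's inequality yields
\[
W(t)\le C\Lambda\delta^{-\ell}\int_0^t\dot z^{1/\ell}\,ds\le C\Lambda\delta^{-\ell}z(t)^{1/\ell}.
\]
Finally, $\Psi_2\le W+4\Lambda\rho_3$ by \eqref{avg}, and $\rho_3^\ell\le CR(\bm p_1,\bm p_2)$.
\end{proof}

We can now prove the central inequality. Its constants do not depend on the running time of the machine.

\begin{lemma}\label{penalty}
Let $L=\ell(\ell+2)$. There is a rational $\eta>0$ with the following property. If $\bm g\in[-1,1]^m$ and $\bm g\cdot\bm F(i)\le-|\bm g|_1$ for all $i\in\mathbb N$, then
\[
\eta\,r_2^L\,\bm g\cdot\bm\pi_{2,\out}\le\Delta(\bm w)
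\]
along every solution of \eqref{aux} from the origin, for $0\le t\le1$.
\end{lemma}
\begin{proof}
Fix a solution and a time. Since $L$ is even and $\Delta\ge0$, we may assume $\bm g\cdot\bm\pi_{2,\out}>0$. This number is at most $m$, so it suffices to prove $r_2^L\le C\Delta$. If $|r_2|\le4e$, this follows from \eqref{loj}. Assume therefore that $|r_2|>4e$.

\textbf{Step 1: A false output.}
Let $(\bar{\bm p}_1,\bar{\bm p}_2)\in\mathcal Z_0$ be nearest to $(\bm p_1,\bm p_2)$, and let $\bar r$ be the first entry of $\bar{\bm p}_2$. Then $|\bar r|>\frac34|r_2|>3e$. By Lemma \ref{types}, $\bar{\bm p}_2$ codes a configuration $\bar{\bm\xi}$ with state $0$ and index $\bar\jmath\ge1$. In particular, $\bar r>0$.

Write $\bar{\bm\xi}=\bm n^*+\bm o$ with $\bm n^*$ an integer vector and $|\bm o|\le1/2$. Then $\bm n^*$ has state $0$. Its output $\bm a^*$ satisfies $|\bm\pi_{2,\out}-\bar r\bm a^*|\le e+\bar r/2\le\bar r$. Hence
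\[
0<\bm g\cdot\bm\pi_{2,\out}\le\bar r\,(\bm g\cdot\bm a^*+|\bm g|_1),
\]
so $\bm a^*$ is not a value of $\bm F$.

\textbf{Step 2: A quantity preserved by correct steps.}
Let $\mathcal C$ be the set of integer configurations that reach $\bm n^*$ in zero or more steps. By Step 1, it contains no configuration $(j,1,i,0,\dots,0)$ with $i\ge1$. Define
\[
\psi(\bm\xi)=\max\{0,\,1-4\dist(\bm\xi-\bm o,\mathcal C)\}.
\]
Suppose that $\bm n$ is an integer vector with $|\bm\xi-\bm o-\bm n|<1/4$. Then $|\bm\xi-\bm n|<1$. Thus every integer entry of $\bm\xi$ equals the corresponding entry of $\bm n$, and every entry that is at least $1$ in $\bm\xi$ is at least $1$ in $\bm n$. This has two consequences.

First, $\psi(\bm\iota(j))=0$ for all real $j\ge1$. Second, if $\bm\xi\to\bm\xi+\bm b$, then $\bm n\to\bm n+\bm b$. The machine is deterministic and $\bm n^*$ has no successor, so $\bm n\in\mathcal C$ if and only if $\bm n+\bm b\in\mathcal C$. Hence $\psi(\bm\xi)=\psi(\bm\xi+\bm b)$. If no such $\bm n$ exists, both of these values are zero.

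\textbf{Step 3: The cost of the false output.}
Put $\delta=2^{-K-1}\bar r$. Let $\chi$ be continuous, equal to $0$ on $(-\infty,\delta]$, equal to $1$ on $[2\delta,\infty)$, and affine in between. Set $\Psi(\bm p)=\chi(r)\psi(\bm\pi/r)$ for $r>0$, and $\Psi(\bm p)=0$ otherwise. The map $\bm p\mapsto\bm\pi/r$ is $2\delta^{-2}$-Lipschitz on $\mathcal P\cap\{r\ge\delta\}$. Hence $\Psi$ is $\Lambda$-Lipschitz on $\mathcal P$ with $\Lambda=9\delta^{-2}$.

No index in $\mathcal C$ exceeds that of $\bm n^*$. If $\bm p$ codes $\bm\xi$ and $\psi(\bm\xi)>0$, we therefore have $j\le\bar\jmath+1/4\le2\bar\jmath$, so $r\ge2\delta$. Thus $\Psi(\bm p)=\psi(\bm\xi)$ whenever $\bm p$ codes $\bm\xi$. By Step 2 and Lemma \ref{types}, $\Psi(\bm p)=\Psi(\bm p')$ on $\mathcal Z$. Lemma \ref{conserve} and \eqref{loj} now give
\[
1=\Psi(\bar{\bm p}_2)\le\Psi(\bm p_2)+\Lambda e\le C\delta^{-\ell-2}\Delta^{1/\ell}.
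\]
So $\delta^L\le C\Delta$. Since $\delta\ge2^{-K-2}|r_2|$, the claim follows.
\end{proof}

It remains to choose $\bm F$. For $(\bm\theta,t)\in[0,1]^{k+1}$ and $m=k+3$, define two vectors in $[0,1]^m$:
\[
\bm g_1(\bm\theta,t)=(1,\bm\theta,t,t^2),\qquad
\bm g_2(\bm\theta,t)=\Big(1,\bm\theta,t,\frac{t^2+|\bm\theta|_2^2}{k+1}\Big).
\]

\begin{lemma}\label{separate}
Let $\tau\colon[0,1]^k\to[0,1]$ be upper semicomputable. Suppose that either $\bm g=\bm g_2$, or $\bm g=\bm g_1$ and $\tau$ is quasi-concave. Then there is a total computable $\bm F\colon\mathbb N\to\mathbb Z^m$ such that, for $(\bm\theta,t)\in[0,1]^{k+1}$:
\begin{enumerate}
\item[(a)] if $t\le\tau(\bm\theta)$, then $\bm g(\bm\theta,t)\cdot\bm F(i)<-m$ for all $i$;
\item[(b)] if $t>\tau(\bm\theta)$, then $\bm g(\bm\theta,t)\cdot\bm F(i)>0$ for infinitely many $i$.
\end{enumerate}
\end{lemma}

The proof is a separation argument, given in Appendix A. We arrive at the main result.

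\begin{theorem}\label{main}
Let $\tau\colon[0,1]^k\to[0,1]$. Consider the problem of finding a dimension $n$, a system \eqref{sys} satisfying Assumption \ref{ass}, and a family of initial states such that
\[
T^*(\bm x_0(\bm\theta))=\tau(\bm\theta)\qquad\text{for all }\bm\theta\in[0,1]^k .
\]
\begin{enumerate}
\item[(a)] There is a solution with an affine family if and only if $\tau$ is upper semicomputable and quasi-concave.
\item[(b)] There is a solution with a family of degree at most two if and only if $\tau$ is upper semicomputable.
\end{enumerate}
In both cases, $A$ and $B$ can be chosen strictly lower triangular, and such that these safe horizons are unchanged when $|d|\le1$ is replaced by $|d|\le\varepsilon$, for any $\varepsilon\in(0,1]$.
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{nec}. For sufficiency, take $\bm g=\bm g_1$ in (a) and $\bm g=\bm g_2$ in (b). Take $\bm F$ from Lemma \ref{separate}, build \eqref{aux}, and set
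\begin{equation}\label{h}
h(\bm\theta,\bm w)=\eta\,r_2^L\,\bm g(\bm\theta,t)\cdot\bm\pi_{2,\out}-\Delta(\bm w).
\end{equation}
If $t\le\tau(\bm\theta)$, Lemmas \ref{separate}(a) and \ref{penalty} give $h(\bm\theta,\bm w(t))\le0$ for every solution from the origin.

Now let $\tau(\bm\theta)<t\le1$. By Lemma \ref{separate}(b), there is $j\in\mathbb N$ with $\bm g(\bm\theta,t)\cdot\bm F(j)>0$ and $C'_\varepsilon/j<t$. Apply Lemma \ref{simulate}(a) to the full run from $\bm\iota(j)$, choosing the first register so that the halting configuration lands in $\bm p_2$. Then wait until time $t$. At that time $\Delta=0$, $r_2>0$ and $\bm\pi_{2,\out}=r_2\bm F(j)$, so $h(\bm\theta,\bm w(t))>0$.

Proposition \ref{lift} in Appendix B provides a polynomial map $\bm x=\bm G(\bm\theta,\bm w)$ that sends solutions of \eqref{aux} to solutions of a strictly triangular system \eqref{sys}. Along solutions from the origin, up to time $1$, we have $\bm x\in\mathcal S$ if and only if $h\le0$. The family $\bm x_0(\bm\theta)=\bm G(\bm\theta,\bm0)$ has the required degree. It lies in $\mathcal S$ because $h(\bm\theta,\bm0)=0$, and its safe horizon is $\tau$.
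\end{proof}

\begin{theorem}\label{effective}
There is a fixed system \eqref{sys} satisfying Assumption \ref{ass} with the following properties.
\begin{enumerate}
\item[(a)] For every sound effective class of certificates, some rational state is safe over $[0,1]$ but has no certificate.
\item[(b)] For every rational $T\in(0,1]$, the set of rational states that are safe over $[0,T]$ is $\Pi_1$-complete.
\item[(c)] The set of rational states with $T^*>0$ is $\Sigma_2$-complete.
\item[(d)] Some rational state has a safe horizon that is not a computable real number.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal E_1,\mathcal E_2,\dots$ be a standard numbering of the r.e.\ subsets of $\mathbb Q\cap[0,1]$. Define $\tau$ on $[0,1]$ by listing the pairs $\big((\frac1{i+1},\frac1i),s\big)$ with $s\in\mathcal E_i$. Apply Theorem \ref{main}(b). The rational states $\bm x^i=\bm x_0(\frac2{2i+1})$ are computable from $i$, and
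\[
T^*(\bm x^i)=\inf(\{1\}\cup\mathcal E_i).
\]

Given a Turing machine, we can compute $i$ such that $\mathcal E_i=\{0\}$ if it halts and $\mathcal E_i=\emptyset$ otherwise. Then $T^*(\bm x^i)$ is $0$ or $1$, respectively. This proves hardness in (b). It also proves (a), since otherwise a search for certificates would enumerate the non-halting machines.

Given an r.e.\ set $\mathcal W\subseteq\mathbb N$, we can compute $i$ with $\mathcal E_i=\{1/l\mid l\in\mathcal W\}$. Then $T^*(\bm x^i)>0$ if and only if $\mathcal W$ is finite, which proves hardness in (c). Membership in (b) and (c) holds because $T^*(\bm x_0)<T$ is an r.e.\ relation on rational data, by Proposition \ref{nec}.

For (d), let $\mathcal W$ be r.e.\ and undecidable. Let $\mathcal E_i$ consist of the numbers $1-\sum_{l\in\mathcal W'}4^{-l}$ for finite $\mathcal W'\subseteq\mathcal W$. Computing their infimum would decide $\mathcal W$.
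\end{proof}

One might still hope for certificates given by simple formulas whose validity cannot be checked. The next theorem excludes these as well.

\begin{theorem}\label{tame}
The systems in Theorems \ref{main} and \ref{effective} can be chosen so that no state $\bm x_0(\bm\theta)$ has a tame inductive invariant over $[0,T]$, for any $T\in(0,1]$. In particular, there is a rational state that is safe over $[0,1]$ and has no tame inductive invariant over any such horizon.
\end{theorem}
\begin{proof}
We may use any machine that computes $\bm F$. Renumber the states of a given one, and let the following three states run first:
\begin{center}\small
\begin{tabular}{c|c|l|l}
State&Tests&If at least $1$&If zero\\\hline
1&$c_1$&add $(-1,2)$ to $(c_1,c_2)$; go to 1&go to 2\\
2&$c_2$&add $(0,-1)$ to $(c_1,c_2)$; go to 3&start the given machine\\
3&$c_2$&add $(1,-1)$ to $(c_1,c_2)$; go to 2&add $\bm e_1$ to the output; halt
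\end{tabular}
\end{center}
Here $\bm e_1=(1,0,\dots,0)$. These states double the input and then halve it, so the new machine still computes $\bm F$. For real $a\ge1$, consider the step
\[
\bm\zeta_a=(a,1,0,a,0,\dots,0)\ \to\ \bm\zeta'_a=(a+1,2,0,a,0,\dots,0).
\]
If $a$ is an even integer, this step occurs in the run from $\bm\iota(a/2)$. If $a$ is an odd integer, the run from $\bm\zeta'_a$ halts after $a+1$ steps with output $\bm e_1$.

Let $\bm w_a$ be the state with $t=T/2$, $\bm y=\bm0$, $z=0$ and $\bm p_3=\bm0$, in which $\bm p_1,\bm p_2$ code $\bm\zeta_a,\bm\zeta'_a$, each with $s_1=0$ and $s_2=r\sqrt j$. For even $a$, these are the standard witnesses. For fixed $\bm\theta$, the curve $\bm\gamma(a)=(\bm G(\bm\theta,\bm w_a),T/2)$ is semialgebraic.

Let $\mathcal I$ be an inductive invariant for $\bm x_0(\bm\theta)$ over $[0,T]$, and let $a\equiv2\pmod3$ be a large integer. If $a$ is even, Lemma \ref{simulate}(a) shows that $\bm w_a$ is reachable from the origin at time $T/2$. Hence $\bm\gamma(a)\in\mathcal I$. If $a$ is odd, Lemma \ref{simulate}(b) completes the run from $\bm w_a$ within time $T/2$. The halting configuration lands in $\bm p_2$ because $3$ divides $a+1$. There $\Delta=0$ and $\bm g\cdot\bm e_1=1$, so $h>0$ and the lifted state is outside $\mathcal S$. Hence $\bm\gamma(a)\notin\mathcal I$.

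Membership of $\bm\gamma(a)$ in $\mathcal I$ thus alternates infinitely often, so $\mathcal I$ is not tame.
\end{proof}

These results concern safe states from which the boundary of $\mathcal S$ can be touched. This is unavoidable. If all trajectories stay in the interior over $[0,T]$, the theorem of \cite{Li} applies to the open cube and yields a polynomial certificate. The dimension $n$ in our construction is large, and we have not tried to reduce it.

\begin{remark}[Interior Initial States]
The states $\bm x_0(\bm\theta)$ above lie on $\partial\mathcal S$, but the failure of the converse theorem does not depend on this. Replace \eqref{h} by $h-(1-t)^2$ before lifting. Then $\bm x_0(\bm\theta)$ lies in the interior of $\mathcal S$, and it is safe over $[0,1]$ if and only if $\tau(\bm\theta)=1$. Safety over $[0,1]$ is therefore still $\Pi_1$-complete. The proof of Theorem \ref{tame} also applies for $T=1$, by waiting until $t=1$ after the run halts.
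\end{remark}

\begin{remark}[Switched Linear Systems]
Every trajectory of \eqref{sys} on $[0,1]$ is a uniform limit of trajectories with $d\in\{-1,1\}$ and finitely many switches. Since $\mathcal S$ is closed, Theorems \ref{main} and \ref{effective} also describe safety under arbitrary switching between the two linear modes $A\pm B$.
\end{remark}

\section{Examples}
We illustrate Theorem \ref{main} with two examples.

\begin{example}
Let $\tau$ be Thomae's function on $[0,1]$. It equals $1/q$ at a fraction $p/q$ in lowest terms, and $0$ at irrational points. It is upper semicomputable: list $(U,1/q)$ whenever the interval $U$ contains no fraction with denominator less than $q$. Theorem \ref{main}(b) gives a bilinear system and a quadratic curve of initial states such that $\bm x_0(\theta)$ is safe for some positive time if and only if $\theta$ is rational. Without a disturbance, the set of such $\theta$ would be a finite union of points and intervals \cite{LZZ}.
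\end{example}

\begin{example}
For each $k$, one system realizes every upper semicontinuous function $\tau_0\colon[0,1]^k\to[0,1]$, if the initial state may depend on one further real parameter. Let $(U_i,s_i)_{i\ge0}$ list all pairs of a box and a rational number in $[0,1]$. Let $O_i$ be the set of $\omega\in[0,1]$ for which the fractional part of $4^i\omega$ lies in $(1/3,5/6)$. Apply Theorem \ref{main}(b) to the upper semicomputable function
\[
\tau(\bm\theta,\omega)=\inf\big(\{1\}\cup\{s_i\mid\bm\theta\in U_i,\ \omega\in O_i\}\big).
\]
Given $\tau_0$, let $J$ be the set of $i$ such that $\tau_0\le s_i$ on $U_i\cap[0,1]^k$. Put $\omega=\sum_{i\in J}2\cdot4^{-i-1}$. Then $\omega\in O_i$ exactly when $i\in J$. By upper semicontinuity, $T^*(\bm x_0(\bm\theta,\omega))=\tau_0(\bm\theta)$ for all $\bm\theta$.
\end{example}

\section{Conclusion}
We have characterized the safe horizons of rational bilinear systems with one scalar disturbance in the closed unit cube, along affine and quadratic families of initial states. The characterization shows that the finite-time converse theorem for open safe sets has no counterpart for compact ones with algorithmically checkable certificates, however short the horizon. The same construction excludes tame certificates.

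It remains to find the smallest dimension in which these obstructions occur. The case of compact safe sets without disturbances, raised in \cite{PQ}, is not settled here.

\section*{Appendix A}

\textbf{The proof of Proposition \ref{nec}:}
\begin{proof}
List a pair $(U,s)$, with $s\in(0,1]$ rational, if the following holds for some step function $d$ with rational switching times and rational values in $[-1,1]$: one coordinate of $\bm\phi^d_{\bm x_0(\bm\theta)}(s)$ has modulus greater than $1$ for all $\bm\theta\in\overline U$. This coordinate is a polynomial in $\bm\theta$ with computable coefficients. The minimum of its modulus over $\overline U$ is thus computable, and the list is r.e.

If $(U,s)$ is listed and $\bm\theta\in U\cap[0,1]^k$, then $T^*(\bm x_0(\bm\theta))<s$. Conversely, let $T^*(\bm x_0(\bm\theta))<s'\le1$. Some trajectory is then outside $\mathcal S$ at a time in $(0,s']$. The complement of $\mathcal S$ is open, and the solution depends continuously on $\bm\theta$, on time, and on $d\in L^1$. Hence some listed pair has $\bm\theta\in U$ and $s<s'$. This proves the formula in Definition \ref{usc}.

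For fixed $d$ and $t$, the solution is linear in $\bm x_0$. The states that are safe over $[0,T]$ therefore form an intersection of convex sets. This gives quasi-concavity along affine families.
\end{proof}

\textbf{The proof of Lemma \ref{mux}:}
\begin{proof}
For $1\le l\le\mu$, put $M=l+3$ and
\[
E_l(\bm y)=M^2y_0^2y_3-3M(M-1)y_0y_1y_2+(M-1)(2M-1)y_1^3 .
\]
For a positive smooth function $f$, direct differentiation gives
\[
E_l(f,f',f'',f''')=M^3f^{3-1/M}\,(f^{1/M})''' .
\]
Let $\beta_i(s)=(s(1-s))^{i+3}$ on $[0,1]$. Then $E_l$, evaluated along $\beta_i$, is a polynomial in $s$. It vanishes identically exactly when $(s(1-s))^{(i+3)/(l+3)}$ is a polynomial of degree at most two, that is, when $i=l$. Define
\[
Q_i(\bm y)=c\,y_0\prod_{l\ne i}E_l(\bm y)^2,
\]
where the rational number $c>0$ is small enough that all $|Q_i|\le1$ on $[-1,1]^4$. Along $\beta_i$, every $Q_l$ with $l\ne i$ vanishes, while $Q_i$ has a positive integral $I_i$.

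On $[0,\lambda]$, take $y_0(t)=a\beta_i(t/\lambda)$ and $d=y_0^{(4)}$. Then $\bm y=\bm0$ at both endpoints. Each monomial of $E_l$ has degree three and total derivative order three. Thus $Q_l\equiv0$ for $l\ne i$, and
\[
\int_0^\lambda Q_i(\bm y)\,dt=I_i\,a^{6\mu-5}\lambda^{7-6\mu}.
\]
Choose $a=\pm\varepsilon\lambda^4/\max|\beta_i^{(4)}|$, so that $|d|\le\varepsilon$. Since $6\mu-5$ is odd, the integral equals $\pm c_{i,\varepsilon}\lambda^{18\mu-13}$ with $c_{i,\varepsilon}>0$. For $\alpha\neq0$, solve for the sign and for $\lambda$. For $\alpha=0$, no motion is needed.
\end{proof}

\textbf{The proof of Lemma \ref{separate}:}
\begin{proof}
Let $\mathcal H=\{(\bm\theta,t)\in[0,1]^{k+1}\mid t\le\tau(\bm\theta)\}$. This is the cube with the open sets $U_i\times(s_i,2)$ removed, so it is compact. Put
\[
\mathcal A=\{\bm a\in\mathbb Z^m\mid\bm a\cdot\bm g<-m\text{ on }\mathcal H\}.
\]
The set $\mathcal A$ contains $(-m-1,0,\dots,0)$. A vector $\bm a$ belongs to $\mathcal A$ if and only if the compact set $[0,1]^{k+1}\cap\{\bm a\cdot\bm g\ge-m\}$ is covered by finitely many sets $U_i\times(s_i,2)$. Each finite covering statement is decidable by Tarski's theorem, so $\mathcal A$ is r.e. Let $\bm F$ be a total computable enumeration of $\mathcal A$ that repeats every element infinitely often. Then (a) holds.

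For (b), let $(\bm\theta_0,t_0)$ be a point of the cube outside $\mathcal H$. We first find a real linear combination of the entries of $\bm g$ that is positive at this point and negative on $\mathcal H$. For $\bm g_2$, take $\varrho^2-|\bm\theta-\bm\theta_0|_2^2-(t-t_0)^2$ with a small $\varrho>0$.

For $\bm g_1$, the set $\{\tau\ge t_0\}$ is compact and convex, possibly empty, and does not contain $\bm\theta_0$. Choose an affine function $u$ that is negative on it and has $u(\bm\theta_0)>0$. The compact set $\mathcal H\cap\{u\ge0\}$ does not meet $\{t=t_0\}$. Hence $u(\bm\theta)-M(t-t_0)^2$ is negative on $\mathcal H$ for large $M$.

In either case, compactness allows us to perturb the coefficients to rational numbers while keeping both strict signs. A large integer multiple that clears denominators then belongs to $\mathcal A$ and is positive at $(\bm\theta_0,t_0)$.
\end{proof}

\section*{Appendix B}

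\begin{proposition}[Exact Bilinear Lifting]\label{lift}
Let $h(\bm\theta,\bm w)$ be a rational polynomial that depends on $\bm w$ and has degree at most $D$ in $\bm\theta$. There are strictly lower triangular rational matrices $A,B$ and a rational polynomial map $\bm G(\bm\theta,\bm w)$, of degree at most $D$ in $\bm\theta$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\bm\theta$, the map $\bm G(\bm\theta,\cdot)$ sends solutions of \eqref{aux} to solutions of \eqref{sys} with the same disturbance.
\item[(b)] If $h>0$, then $\bm G\notin\mathcal S$.
\item[(c)] Let $\bm\theta\in[0,1]^k$, and let $\bm w$ be reachable from the origin by time $1$. If $h\le0$, then $\bm G\in\mathcal S$. If $h<0$, then $\bm G$ lies in the interior of $\mathcal S$.
\end{enumerate}
\end{proposition}
\begin{proof}
Order the variables as $t,y_3,y_2,y_1,y_0$, then the register coordinates, and then $z$. The right-hand side of each equation in \eqref{aux} involves only $d$ and earlier variables. Give $\bm\theta$ and $d$ weight zero. Successively give each variable a positive integer weight greater than the weighted degree of its right-hand side.

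Differentiation along \eqref{aux} has the form $\mathcal L_0+d\mathcal L_1$. Both derivations have rational coefficients, strictly lower the weighted degree, and do not raise the degree in $\bm\theta$.

Let $N\ge1$ be the weighted degree of $h$. There are finitely many monomials in $(\bm\theta,\bm w)$ with weighted degree at most $N$ and degree at most $D$ in $\bm\theta$. List them as $M_1,\dots,M_{n-1}$, in order of nondecreasing weighted degree. For a rational $\lambda>0$, set
\[
\bm G=(\lambda M_1,\dots,\lambda M_{n-1},\,1+\lambda h).
\]
Each of $\mathcal L_0G_i$ and $\mathcal L_1G_i$ is a rational linear combination of $G_1,\dots,G_{i-1}$. This defines $A$ and $B$ and proves (a). The last coordinate of $\bm G$ gives (b).

The pairs $(\bm\theta,\bm w)$ in (c) form a bounded set. Choose $\lambda$ so that $|\lambda h|\le1/2$ and all $|\lambda M_i|\le1/2$ on this set. Then $|\bm G|=1+\lambda h$ there, which proves (c).
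\end{proof}

\end{document}
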